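# Only Unweighted Voting Makes Malware Detection Metrics Locally Identifiable at Every Informative Panel

Claude

*Autonomous unpublished manuscript*

***Abstract*— Without ground truth, malware detectors are often scored against the outcome of their own vote. The scores are biased, and Du *et al.* proposed to adjust them by the method of moments. We ask which voting rules leave enough information in the scores for the bias to be removed exactly. We assume conditionally independent detectors, each more likely to flag a malicious file than a benign one. Among all monotone voting rules, we prove that the scores determine the prevalence and all error probabilities *locally*, at every such panel of detectors, if and only if the rule is an unweighted vote "at least $k$ of these $v$ detectors" with $2\le k\le v-1$. Every other rule has a nonempty open set of panels whose limiting scores are exactly those of a different panel. In a six-detector example, this happens even though the rule is the optimal weighted vote for both panels. We do not prove global uniqueness for unweighted votes.**

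## I. Introduction

Measuring a malware detector requires labeled files, and reliable labels are scarce. A common substitute is the label chosen by a vote among detectors [3]. Each detector is then charged with an error whenever it disagrees with the vote.

Du *et al.* [1] analyze this practice for majority voting. They derive the asymptotic distributions of the resulting *naïve estimators*, which are biased because the vote itself makes mistakes. They then obtain *adjusted estimators* by approximately solving moment equations. As future work they suggest an optimally weighted vote. Weighted votes are also studied in [2].

The adjustment in [1] has an unusual feature: it never returns to the data. For $n$ detectors, its only input is $2n+1$ naïve estimates, and its output is $2n+1$ parameters. The voting rule therefore decides both how large the bias is and what information remains for removing it. This raises a question that appears not to have been asked. *For which voting rules can the passage from true metrics to naïve metrics be inverted?*

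### A. Key Contributions

We answer the local form of this question completely, for conditionally independent detectors that are better than random.

1) For an unweighted vote with any threshold other than "any" or "all", the map from true to naïve metrics has a nonsingular Jacobian everywhere (Theorem 1). The prevalence is unknown, and the vote need not be accurate.
2) For every other monotone rule, local identifiability fails at some panel, and a nonempty open set of panels is unidentifiable (Theorem 2).
3) Optimal weights do not always help. One weighted vote is the Bayes classifier for two different panels that it cannot distinguish, and such panels fill an open set (Theorem 3).

Section II states the problem, and Section III presents the results. Section IV applies them to tie-breaking. Sections V–VII discuss limitations, review related work, and conclude. Proofs are deferred to the Appendix.

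*Notations:*

- $I$: The indicator function
- $m$, $n$: The numbers of files and detectors, with $[n]=\{1,\dots,n\}$
- $\pi$: The fraction of malicious files, or *prevalence*
- $a_j$, $b_j$: The true positive and false positive probabilities of detector $j$ (in [1], $1-p_{-j}$ and $p_{+j}$)
- $X_j$, $Y$: The label assigned by detector $j$, and the voted label
- $e_j$, $\mathbf 1$: The $j$-th unit vector and the all-ones vector
- $g''(c)[\cdot,\cdot]$, $g'''(c)[\cdot,\cdot,\cdot]$: Derivatives of $g$ at $c$, as multilinear forms

## II. Problem Statement and a Generic Characterization

### A. Problem Statement

We use the model of [1].

*Assumption 1: Given the true labels, all decisions are independent. Detector $j$ flags a malicious file with probability $a_j$ and a benign file with probability $b_j$.*

*Definition 1 (Informative panels): A panel is a triple $\theta=(\pi,a,b)$. The informative panels form the set*
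$$\Theta=\{0<\pi<1,\ \ 0<b_j<a_j<1\text{ for all }j\}.$$

This definition allows false negative probabilities above $0.5$, which [1] reports for eight real detectors.

*Definition 2 (Voting rules): A voting rule is a nondecreasing function $f:\{0,1\}^n\to\{0,1\}$, and $Y=f(X)$. It is a quota rule if*
$$f(x)=I\Big(\sum_{j\in V}x_j\ge k\Big)\quad\text{for some }V\subseteq[n]\text{ and }2\le k\le |V|-1.$$

Detectors outside $V$ are scored but do not vote. The majority rule of [1] is a quota rule for every $n\ge3$.

*Definition 3 (Vote table): The vote table of a panel is*
$$T_f(\theta)=\big(EY,\ (EX_jY)_{j\le n},\ (EX_j)_{j\le n}\big)\in\mathbb R^{2n+1},$$
*where expectations refer to a randomly chosen file. Distinct informative panels with the same table are twins. A panel is locally identifiable if $T_f$ is injective on a neighborhood of it.*

For nonconstant $f$, the naïve estimators of the prevalence, false positive probability and false negative probability converge to
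$$EY,\qquad \frac{EX_j-EX_jY}{1-EY},\qquad 1-\frac{EX_jY}{EY}.$$
These limits are equivalent to the vote table. The limits of the naïve predictive values are functions of it as well.

### B. A Generic Characterization

We identify a function $g$ on $\{0,1\}^n$ with its multilinear polynomial, so that $Eg(X)=\pi g(a)+(1-\pi)g(b)$. Products such as $x_jf$ are formed on the cube and then extended.

Use the coordinates $(\pi,w,\mu)$, where $w=\pi a$ and $\mu=\pi a+(1-\pi)b$. In the direction $(1,z,0)$ we have
$$\dot a=\frac{z-a}{\pi},\qquad \dot b=-\frac{z-b}{1-\pi}.\tag{1}$$
The derivative of $Eg(X)$ in this direction is therefore
$$\Lambda g(z)=g(a)+\nabla g(a)\cdot(z-a)-g(b)-\nabla g(b)\cdot(z-b).\tag{2}$$
This is an affine function of $z$, and it vanishes when $g$ is affine.

Let $M_f$ be the square matrix whose rows are the coefficients of $\Lambda f,\Lambda(x_1f),\dots,\Lambda(x_nf)$ in the basis $1,z_1,\dots,z_n$. The last $n$ entries of $T_f$ equal $\mu$, so the Jacobian determinant of $T_f$ is
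$$D_f(a,b)=\det M_f .$$
It does not depend on $\pi$.

Call $f$ *degenerate* if $f(e_j)=1$ or $f(\mathbf 1-e_j)=0$ for some $j$. This means that a single detector can force the outcome. Then $X_jY$ equals $X_j$ or $Y$, so two table entries coincide and $D_f\equiv0$. Quota rules are nondegenerate.

## III. Classification of Voting Rules

### A. Methodology

- Step 1: For a quota rule, turn $M_f$ into a symmetric form and determine its signature.
- Step 2: Reduce every other nondegenerate rule to a short list, and show that $T_f$ folds over itself for each rule on the list.
- Step 3: Construct twins for which the rule is optimal.

### B. Quota Rules

*Theorem 1: If $f$ is a quota rule, the Jacobian of $T_f$ is nonsingular at every informative panel. Hence every informative panel is locally identifiable and has at most finitely many twins.*

*Corollary 1: Let $f$ be a quota rule and $\theta\in\Theta$. Suppose that $\pi m+O(1)$ of the $m$ files are malicious, and let $\tilde T$ be the empirical vote table. There is a neighborhood of $\theta$ in which, with probability tending to one, $T_f(\hat\theta)=\tilde T$ has exactly one solution. Moreover,*
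$$\sqrt m\,(\hat\theta-\theta)\Rightarrow N\big(0,\ J^{-1}(\pi\Sigma_a+(1-\pi)\Sigma_b)J^{-\top}\big).$$
*Here $J$ is the Jacobian matrix of $T_f$ with respect to $\theta$. The matrices $\Sigma_a$ and $\Sigma_b$ are the covariances of $(Y,YX,X)$ for malicious and benign files.*

*Remark 1: The adjusted estimators of [1] solve these equations in one pass, with the other unknowns fixed at earlier estimates. Corollary 1 concerns the simultaneous solution near $\theta$.*

### C. All Other Rules

*Theorem 2: Let $f$ be a voting rule that is not a quota rule. There is a panel $\theta_0\in\Theta$ such that every neighborhood $N\subseteq\Theta$ of $\theta_0$ contains a nonempty open set of panels, each with a twin in $N$. If $f$ is nondegenerate, the twin can be chosen with a different prevalence.*

Twins have the same limiting naïve estimates. No continuous function of those estimates can therefore be consistent at both panels.

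*Insight 1: A voting rule makes every informative panel locally identifiable if and only if it is a quota rule.*

### D. Optimally Weighted Voting

The rule that minimizes the probability of a wrong label is the *Bayes rule* of the panel. It is a weighted vote with log odds ratios as weights [7], [13]. One might expect twins to arise only from badly chosen weights, but this is false.

*Theorem 3: Let $f(x)=I(2x_1+2x_2+2x_3+x_4+x_5+5x_6\ge6)$. There is a nonempty open set of informative panels $\theta$, each with a twin $\theta'$, such that $f$ is the unique Bayes rule of both $\theta$ and $\theta'$.*

*Insight 2: The best rule for labeling files can lose information that is needed for measuring detectors.*

## IV. Application

The first VirusTotal experiment in [1] uses four detectors and labels a tied file as malicious. This is a quota rule. Suppose instead that detector 1 breaks ties. We obtain the case $n=4$ of the *apex rule*
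$$f(x)=\big(x_1\wedge(x_2\vee\dots\vee x_n)\big)\vee(x_2\wedge\dots\wedge x_n).$$
Put $P=x_1\prod_{j\ge2}(1-x_j)$ and $Q=(1-x_1)\prod_{j\ge2}x_j$. Then
$$f=x_1-P+Q,\qquad x_1f=x_1-P,\qquad x_jf=x_1x_j+Q\quad(j\ge2).\tag{3}$$
Consider these two panels, in which every error probability is below $0.5$.

| $\pi$ | $a_1$ | $b_1$ | $a_2=a_3=a_4$ | $b_2=b_3=b_4$ |
|---|---|---|---|---|
| 0.2 | 0.66 | 0.46 | 0.98 | 0.38 |
| 0.8 | 0.54 | 0.34 | 0.62 | 0.02 |

Both satisfy exactly
$$EX_j=0.5,\qquad EX_1X_j=0.2692\ \ (j\ge2),\qquad EP=EQ=0.08770576.$$
By (3), they are twins. All five naïve metrics have the same limits, although one population is 20% malicious and the other is 80% malicious.

## V. Discussion

### A. Real-World Implications

A study that uses a weighted vote should report more than each detector's agreement with that vote. The second and third moments of the labels, together with their means, suffice for identification [7]. Twins thus reflect a loss in the summary, and the full data still separate them.

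Weighting does not cause a failure at every panel. For a nondegenerate rule, $M_f$ is the identity matrix at $a=\mathbf 1$, $b=0$. Sufficiently accurate panels are therefore locally identifiable.

### B. Limitations

First, Theorem 1 is local. It does not exclude distant twins for a quota rule, and Corollary 1 does not say how to choose among distant solutions.

Second, the panels in Theorem 2 are informative, but their error probabilities need not be below $0.5$. The construction for Theorem 3 uses detectors that rarely flag a file.

Third, all results rely on Assumption 1 and concern deterministic monotone rules.

## VI. Related Work

The closest work is [1], which introduces the moment equations but does not study their solution set. Charlton *et al.* [11] estimate the relative accuracy of detectors. In medicine, a voted label is called a composite reference standard, and its bias is analyzed in [10].

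The model is that of Dawid and Skene [4]. Its identifiability from the full label distribution is classical [5]. Parisi *et al.* [6] and Jaffe *et al.* [7] estimate accuracies from low-order moments, an approach recently applied to language-model verifiers [9]. Corrada-Emmanuel [8] compares majority-vote scores with an exact solution for three classifiers. For three detectors, the majority-vote table is equivalent to the full distribution, so that case of Theorem 1 is known. For larger panels, these methods use statistics that the table generally lacks.

The vector $(EY,EX_jY)$ is a version of the Chow parameters [12]. Chow's theorem recovers a threshold function when the distribution is known, whereas we know the function and seek the distribution.

Our proof of Theorem 1 uses an inequality of Ross, Süss and Wannerer [15], which builds on the Lorentzian polynomials of Brändén and Huh [14]. The notion of a fold is Whitney's [16], and apex rules are standard in the theory of simple games.

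## VII. Conclusion

For conditionally independent, informative detectors, quota rules are exactly the voting rules whose naïve metrics always determine the true metrics locally. Every other rule has an open set of twins, and this can occur even where the rule is optimal. It remains open whether a quota rule determines every informative panel globally when the prevalence is unknown.

## Appendix A: Proofs of the Theorems

### A. Proof of Theorem 1 and Corollary 1

If $l\notin V$, then $z_l$ occurs only in the row $\Lambda(x_lf)$, with coefficient $f(a)-f(b)>0$. Expanding $D_f$ along such columns, we may assume that $V=[n]$.

*Step 1: A symmetric form.* Let $\delta=a-b$ and $c_t=b+t\delta$. The $t$-derivative of $g(c_t)+\nabla g(c_t)\cdot(z-c_t)$ is $g''(c_t)[\delta,z-c_t]$. By (2) and linearity, the derivative of $Eg(X)$ in the direction $(\tau,\xi,0)$ is
$$\int_0^1 g''(c_t)[\delta,\ \xi-\tau c_t]\,dt.\tag{4}$$

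Let $S=\sum_jx_j$, and write $S_{-j}$, $S_{-jl}$, and so on, when terms are omitted. Define
$$\Psi(x)=\tfrac12(S-k+1)(S-k)f(x).$$
Evaluating on the cube gives the following identities between multilinear polynomials:
$$\partial_j\Psi=(S_{-j}-k+1)_+=(S-k+1-x_j)f,$$
$$x\cdot\nabla\Psi-2\Psi=(k-1)(S-k)f.$$
Hence, for every $(\tau',\xi')$, the function
$$g=\xi'\cdot\nabla\Psi-\tau'(x\cdot\nabla\Psi-2\Psi)$$
lies in the span of $f,x_1f,\dots,x_nf$. Its Hessian is $g''(c)=\Psi'''(c)[\xi'-\tau'c,\cdot,\cdot]$. By (4), every $(\tau,\xi)\in\ker M_f$ lies in the radical of the symmetric form
$$B\big((\tau,\xi),(\tau',\xi')\big)=\int_0^1\Psi'''(c_t)[\delta,\ \xi-\tau c_t,\ \xi'-\tau'c_t]\,dt$$
on $\mathbb R^{n+1}$. We show that $B$ has signature $(2,n-1)$, so that its radical is zero.

*Step 2: Two positive directions.* For distinct $j,l,h$, we have $\partial_{jlh}\Psi=I(S_{-jlh}=k-2)$ on the cube. Since $0\le k-2\le n-3$, this polynomial is positive on $(0,1)^n$. Derivatives with a repeated index vanish. Thus $\Psi'''(c_t)[\delta,\delta,\delta]>0$.

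On the plane of vectors $(\tau,\tau b+s\delta)$, the quadratic form of $B$ is
$$\int_0^1(s-\tau t)^2\,\Psi'''(c_t)[\delta,\delta,\delta]\,dt,$$
which is positive definite.

*Step 3: $n-1$ negative directions.* On the hyperplane $\tau=0$, the matrix of $B$ is $H=\Psi''(a)-\Psi''(b)$. Its diagonal is zero, and for $j\ne l$,
$$H_{jl}=\Pr\nolimits_a(S_{-jl}\ge k-1)-\Pr\nolimits_b(S_{-jl}\ge k-1).$$
Independently assign each detector $i\ne j,l$ the type 1, 2 or 3, with probabilities $b_i$, $\delta_i$ and $1-a_i$. Let $N_1,N_2,N_3$ count the types. Then $N_1$ and $N_1+N_2$ have the laws of $S_{-jl}$ under $b$ and $a$, respectively. Therefore
$$H_{jl}=\Pr(N_1\le k-2,\ N_3\le n-k-1)>0.\tag{5}$$

We use two facts about the *dually Lorentzian* polynomials of [15].

- The class contains the Schur polynomials, including $y_1+y_2+y_3$. It is closed under products, and under deleting the monomials whose exponents exceed prescribed bounds [15, Theorem 4.5, Proposition 4.9, Corollary 4.10].
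- Let $\sigma$ be a nonzero dually Lorentzian polynomial of degree $n-2$. Let $q,q_1,q_2,q_3$ be positive definite quadratic forms on $\mathbb R^n$, and write $\Omega=\sigma(q_1,q_2,q_3)$. For every quadratic form $p$, the mixed discriminant $\mathsf D$ satisfies
$$\mathsf D(p,q,\Omega)^2\ge \mathsf D(p,p,\Omega)\,\mathsf D(q,q,\Omega),$$
with equality only if $p$ is proportional to $q$ [15, Theorem 1.4]. Here $\mathsf D$ is extended linearly over the monomials of $\sigma$, and a power denotes a repeated argument.

Let $\sigma$ consist of the terms of $(y_1+y_2+y_3)^{n-2}$ with degree at most $k-2$ in $y_1$ and at most $n-k-1$ in $y_3$. It is nonzero and dually Lorentzian. Take $q_1,q_2,q_3$ diagonal, with diagonals $b$, $\delta$ and $\mathbf 1-a$.

The mixed discriminant of diagonal forms is the permanent of their diagonals divided by $n!$. Expanding the permanent and using (5) gives
$$\mathsf D(\operatorname{diag}\xi,\operatorname{diag}\xi',\Omega)=\frac{\xi^\top H\xi'}{n(n-1)}.$$
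Take $q=\operatorname{diag}\mathbf 1$. The inequality and its equality case show that $H$ is negative definite on the $(n-1)$-dimensional space $\{\xi:\mathbf 1^\top H\xi=0\}$.

It follows that $B$ is nondegenerate and $D_f\ne0$. The inverse function theorem gives a smooth local inverse of $T_f$. Each fiber in $\Theta$ is discrete and semialgebraic, and hence finite.

For Corollary 1, apply the central limit theorem separately to the malicious and benign files. Then apply the delta method to the local inverse. ∎

### B. Proof of Theorem 2

If $f$ is degenerate, the Jacobian has rank at most $2n$. On the open subset of $\Theta$ where its rank is maximal, the constant rank theorem gives fibers of positive dimension. This proves the degenerate case.

For the remaining case, regard $T_f$ as a polynomial map on $(0,1)\times\mathbb R^{2n}$. A *fold point* is a point at which $M_f(1,z)^\top=0$ for some $z$, and $D_f$ has a nonzero derivative in the direction $(1,z,0)$. At such a point the adjugate of $M_f$ is nonzero, so the kernel is one-dimensional.

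We show that every nondegenerate, non-quota rule has a fold point in $\Theta$. Part (i) of the following lemma then proves the theorem.

*Lemma 1: (i) Every neighborhood of a fold point in $\Theta$ contains a nonempty open set of panels, each with a twin of different prevalence in that neighborhood.*

*(ii) Suppose that a fold point lies in the closure of $\Theta$. Suppose also that some $i$ satisfies $0<b_i<a_i<1$ and $(\partial D_f/\partial a_i,\partial D_f/\partial b_i)\neq0$ there. Then $\Theta$ contains a fold point.*

*Proof.* (i) Choose $2n$ table entries $y$ with independent differentials. The kernel vector has $\dot\pi=1$, so $(\pi,y)$ are local coordinates. Let $\varphi(\pi,y)$ be the remaining entry. Then $\partial_\pi\varphi$ is a nonvanishing multiple of $D_f$, so $\partial_\pi\varphi=0$ and $\partial^2_\pi\varphi\ne0$ at the fold point. For every nearby $y$, the function $\varphi(\cdot,y)$ thus has a nondegenerate extremum. Each point close to that extremum on one side has a twin on the other side.

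(ii) Varying $a_i$ or $b_i$ shows that $D_f$ takes both signs arbitrarily near the point, within the closure of $\Theta$. By continuity, the same holds within $\Theta$. Since $\Theta$ is convex, it contains zeros of $D_f$ arbitrarily near the point. At these zeros the kernel remains one-dimensional and varies continuously, so they are fold points. ∎

Write $f_{l=e}$ for the *restriction* obtained by fixing $x_l=e\in\{0,1\}$.

*Lemma 2: If $f$ is nondegenerate and some $f_{l=e}$ has an informative fold point, then so does $f$.*

*Proof.* Set $a_l=b_l=e$ and $g=f_{l=1-e}$. The multilinear polynomial of $(x_l-e)f$ is $(x_l-e)g$, so
$$\Lambda\big((x_l-e)f\big)(z)=(g(a)-g(b))(z_l-e).$$
On $z_l=e$, the other rows reduce to those of $f_{l=e}$. Hence
$$D_f=(g(a)-g(b))\,D_{f_{l=e}}\qquad\text{when }a_l=b_l=e.$$
The first factor is positive because $g$ is monotone and nonconstant.

Extend the given fold point by $a_l=b_l=z_l=e$. By (1), the kernel direction preserves $a_l=b_l=e$, so we obtain a fold point of $f$. That direction moves only the other detectors, so Lemma 1(ii) applies. ∎

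The *dual* rule is $f^*(x)=1-f(\mathbf 1-x)$. Duality preserves nondegeneracy and quota rules. It also preserves fold points, because the table of $f^*$ at $(1-\pi,\mathbf 1-b,\mathbf 1-a)$ is an invertible affine image of $T_f(\pi,a,b)$.

*Lemma 3: Suppose that $f$ is nondegenerate and not a quota rule, and that each $f_{l=e}$ is degenerate or a quota rule. Then $n=4$, or $f$ is an apex rule with $n\ge5$, up to relabeling.*

*Proof.* Call a set *winning* if $f=1$ on its indicator, and *blocking* if its complement is not winning. Every winning set meets every blocking set.

The rule $f_{l=0}$ is degenerate exactly when $l$ lies in a blocking pair. Dually, $f_{l=1}$ is degenerate exactly when $l$ lies in a winning pair. The rule $f$ depends on every variable, since otherwise a restriction would be nondegenerate and not a quota rule. Also $n\ge4$, because the only nondegenerate rule with $n\le3$ is 2-of-3.

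*Step 1: There is a blocking pair.* Suppose not. Then every $f_{l=0}$ is a quota rule. The minimal winning sets that avoid $l$ are the $k_l$-subsets of some $V_l$ with $|V_l|>k_l$. One of these subsets avoids any given $l'$, so all $k_l$ equal a common value $k$. All $(n-2)$-sets win. Hence every minimal winning set avoids at least two detectors and has size $k$.

Let $V$ be maximal among the sets of size greater than $k$ whose $k$-subsets all win. Then $V\ne[n]$, since $f$ is not a quota rule. Choose a minimal winning set $C\not\subseteq V$.

For every $l\notin C$ we have $V_l\supseteq C\cup(V\setminus\{l\})$, so maximality forces $l\in V$. Thus $C\cup V=[n]$, and $V_l=[n]\setminus\{l\}$ for every $l\notin C$. Take distinct $l,l'\notin C$. For any third detector $i$, the set $V_i$ contains both $[n]\setminus\{i,l\}$ and $[n]\setminus\{i,l'\}$, since $n-2\ge k$. Therefore $V_i=[n]\setminus\{i\}$ for all $i$. Every $k$-set wins, which is a contradiction.

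By duality, there is also a winning pair.

*Step 2: Every detector lies in a winning or blocking pair.* If $h$ does not, both restrictions at $h$ are quota rules with a winning pair and a blocking pair. Both are therefore 2-of-3 rules. They have equally many winning sets and satisfy $f_{h=0}\le f_{h=1}$, so they coincide. Then $f$ does not depend on $x_h$, which is a contradiction.

*Step 3: The case $n\ge5$.* We claim that if $h$ lies in no blocking pair, then every winning pair contains $h$. Otherwise $f_{h=0}$ is 2-of-3 on some set $V$, which contains all winning or blocking pairs that avoid $h$. A winning pair $\{h,i\}$ must meet a blocking pair, so $i\in V$. All pairs then lie in the four-element set $V\cup\{h\}$, contrary to Step 2.

Now suppose that such an $h$ exists, and fix a blocking pair $K$. By the claim, every winning pair lies in $K\cup\{h\}$. A detector $h'\notin K\cup\{h\}$ thus lies in no winning pair. The dual claim gives $h'\in K$, which is a contradiction.

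Hence every detector lies in a blocking pair and, dually, in a winning pair. Two disjoint winning pairs would confine the blocking pairs to four detectors. The winning pairs therefore intersect pairwise and cover $[n]$, so they form a star, say with center 1. Every blocking pair meets all of them and so contains 1. Thus each $\{1,j\}$ is both winning and blocking, and $f$ is the apex rule. ∎

*Lemma 4: Every nondegenerate, non-quota rule with $n=4$ has a fold point in $\Theta$. So does every apex rule with $n\ge5$.*

*Proof.* We first give a criterion. Suppose that $\ker M_f$ is spanned by $(1,z)$. Let $\ell$ be a nonzero affine function such that $\phi=\ell f$ satisfies $\Lambda\phi\equiv0$. Its coefficients span the left kernel of $M_f$. Jacobi's formula and (2) give, for some $\gamma\neq0$,
$$dD_f=\gamma\big(\phi''(a)[da,z-a]-\phi''(b)[db,z-b]\big).$$
Define
$$d_1=\phi''(b)[e_1,z-b],\qquad d_2=\tfrac12\phi''(b)[z-b,z-b].$$
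By (1), the derivative of $D_f$ along the kernel is
$$\gamma\Big(\frac{\phi''(a)[z-a,z-a]}{\pi}+\frac{2d_2}{1-\pi}\Big).$$
If $d_2\ne0$, we obtain a fold point for $\pi$ close to 1. If also $d_1\ne0$, $0\le b\le a\le\mathbf 1$ and $0<b_1<a_1<1$, then Lemma 1(ii) applies.

A nondegenerate rule with $n=4$ is determined by its graph of winning pairs. Of the eleven graphs on four vertices, the empty graph, the triangle and the complete graph give quota rules. The three graphs with one or two edges are dual to those with five or four edges. This leaves the first five rows of Table I.

TABLE I: DATA FOR LEMMA 4. Here $b=(\beta,0,\dots,0)$ and $a=(\alpha,1,\dots,1)$, except that $a=\frac34\mathbf 1$ in row 5. Also $\lambda=(\sqrt5-1)/2$ and $r=n-1$.

| | Winning pairs | $\alpha$ | $\beta$ | $z$ | $\ell$ | $d_1$ | $d_2$ |
|---|---|---|---|---|---|---|---|
| 1 | 13, 14, 23, 24 | $\frac23$ | $\frac12$ | $\frac13(2,0,2,2)$ | $1-x_2+x_3+x_4$ | $\frac83$ | $\frac29$ |
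| 2 | 12, 13, 14, 23, 24 | $\frac23$ | $\frac12$ | $\frac13(2,0,2,2)$ | $1-x_2+x_3+x_4$ | $\frac83$ | $\frac29$ |
| 3 | 12, 13, 14, 23 | $\frac34$ | $\frac12$ | $\frac13(2,1,1,2)$ | $1+x_4$ | $2$ | $\frac19$ |
| 4 | 12, 14, 23 | $\lambda$ | $\lambda^2$ | $\frac12(1,1,1-\lambda,1+\lambda)$ | $1-\lambda x_3+\lambda x_4$ | $\frac{3+\lambda}2$ | $\frac{\lambda^5}4$ |
| 5 | apex, $n=4$ | $\frac34$ | $\frac12$ | $\frac18(5,3,3,3)$ | $21-13x_1+x_2+x_3+x_4$ | $\frac{81}8$ | $-\frac{27}{64}$ |
| 6 | apex, $n\ge5$ | $1-\frac1{r^2-2r+2}$ | $\frac12$ | $\frac{r-1}{r^2}(r,2,\dots,2)$ | $r+(r-2)\sum_{j\ge2}x_j$ | $\frac{4(r-1)^2}r$ | $\frac{(r-1)^2(r-3)}{r^2}$ |

To check the rows other than row 5, let $W$ and $K$ be the sets of $j$ for which $\{1,j\}$ is winning and blocking, respectively. Put
$$u=(1-\alpha)\sum_{j\in K}(1-z_j),\qquad v=\beta\sum_{j\in W}z_j.$$
Nondegeneracy and (2) give
$$\Lambda f=1-u-v,\qquad \Lambda(x_1f)=z_1-v,$$
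$$\Lambda(x_jf)=z_j-u+(1-\alpha)(1-z_j)I(j\in K)-\beta z_jI(j\in W)\quad(j\ge2).$$
Substitution shows that these rows vanish at the listed $z$, and that $\Lambda(\ell f)\equiv0$.

In the last $n-1$ rows, the coefficients of $z_2,\dots,z_n$ form a positive diagonal matrix plus an outer product of nonnegative vectors. This matrix is nonsingular. Only $\Lambda(x_1f)$ involves $z_1$, so $M_f$ has rank $n$.

For row 5, use (3) and put $s=z_2+z_3+z_4$. The row space of $M_f$ is spanned by
$$16\Lambda(x_1x_j)=12z_1+4z_j-9\quad(j=2,3,4),$$
$$256\Lambda P=27-252z_1+116s,\qquad 256\Lambda Q=27-108z_1+36s.$$
These five functions have rank four and vanish at the listed $z$. Moreover, $\phi=8x_1+\sum_{j\ge2}x_1x_j-8P+24Q$ satisfies $\Lambda\phi\equiv0$.

Finally, $d_1$ and $d_2$ depend only on the terms of $\phi$ of degree at most two in $x_2,\dots,x_n$. These terms are as follows, with sums taken over indices at least 2.

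- Rows 1 and 2, omitting terms with $x_2$ because $z_2=b_2=0$: $\ 2x_1(x_3+x_4)-x_1x_3x_4$.
- Row 3: $\ x_1(x_2+x_3+2x_4)+(1-2x_1)x_2x_3-x_1x_4(x_2+x_3)$.
- Row 4: $\ x_1(x_2+(1+\lambda)x_4)+(\lambda^2-x_1)x_2x_3-x_1x_4(x_2+\lambda x_3)$.
- Row 5: $\ x_1\big(9\sum_j x_j-8\sum_{i<j}x_ix_j\big)$.
- Row 6: $\ x_1\big((2r-2)\sum_j x_j-r\sum_{i<j}x_ix_j\big)$.

They give the listed values of $d_1$ and $d_2$, all of which are nonzero. ∎

We now use induction on $n$. Let $f$ be nondegenerate and not a quota rule. If some restriction has the same two properties, Lemma 2 gives a fold point in $\Theta$. Otherwise Lemmas 3 and 4 give one. Theorem 2 follows from Lemma 1(i). ∎

### C. Proof of Theorem 3

*Step 1: A limiting table.* Let $\rho=(2,2,3,2,2,5)$ and $\rho(C)=\sum_{j\in C}\rho_j$. The winning sets with $\rho(C)\le8$ are exactly
$$\{1,6\},\dots,\{5,6\},\qquad\{1,2,3\},\qquad\{1,2,4,5\}.$$
Their seven indicator vectors are affinely independent. Indeed, an affine function that vanishes on the first five has equal coefficients on $x_1,\dots,x_5$. If it also vanishes on the last two, it is zero. Let $(\ell_C)$ be the dual basis of affine functions.

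Put $a_j=\epsilon^{\rho_j}A_j$ and $b_j=\epsilon^{\rho_j}B_j$, where $0<B_j<A_j$. For $\epsilon>0$, the thirteen numbers
$$\epsilon^{-\rho_j}EX_j,\qquad \epsilon^{-\rho(C)}E[\ell_C(X)Y]$$
are an invertible linear image of the vote table. They define a map $R_\epsilon(\pi,A,B)$ that is polynomial in all variables, including $\epsilon$. Every other winning set has $\rho\ge9$, so the entries of $R_0$ are
$$\pi\prod_{j\in C}A_j+(1-\pi)\prod_{j\in C}B_j,\tag{6}$$
where $C$ is a singleton or one of the seven sets.

*Step 2: Reduction to one variable.* As in [7], we encode the prevalence by the skewness of the true label. Let $Z$ be that label, standardized to mean zero and variance one. Then $EZ^3=\kappa=(1-2\pi)/\sqrt{\pi(1-\pi)}$ and $EZ^4=\kappa^2+1$. Put
$$\nu_j=\pi A_j+(1-\pi)B_j,\qquad g_j=\sqrt{\pi(1-\pi)}\,(A_j-B_j)/\nu_j.$$
Then (6) equals $E\prod_{j\in C}\nu_j(1+g_jZ)$.

Let $s=g_6^{-2}$, and let $\gamma_j=g_jg_6$ for $j\le5$. Write $\sigma_i$ and $\sigma_i'$ for the elementary symmetric polynomials in the coordinates $\{1,2,3\}$ and $\{1,2,4,5\}$. Evaluating them at $\gamma$, we find that $R_0$ is equivalent to $(\nu,\gamma,F,G)$, where
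$$F=\sigma_2s+\sigma_3s^{3/2}\kappa,\qquad G=\sigma_2's+\sigma_3's^{3/2}\kappa+\sigma_4's^2(\kappa^2+1).$$
Since $\sigma_3>0$, we may use $(\nu,\gamma,F,s)$ as coordinates. In these coordinates,
$$G=\sigma_2's+\frac{\sigma_3'(F-\sigma_2s)}{\sigma_3}+\sigma_4'\Big(\frac{(F-\sigma_2s)^2}{\sigma_3^2s}+s^2\Big),$$
which satisfies $\partial_s^2G>0$. Differentiating and returning to the variables $g$ gives
$$s\,\partial_sG=\sigma_2'(g)-\frac{\sigma_3'(g)\sigma_2(g)}{\sigma_3(g)}+\sigma_4'(g)\Big(2-\kappa^2-\frac{2\kappa\,\sigma_2(g)}{\sigma_3(g)}\Big).\tag{7}$$

*Step 3: A minimum at which $f$ is optimal.* For $\frac15\le\omega\le\frac12$ and $\eta>0$, set
$$h=(1,1,1,\omega,\omega,2+\omega),\qquad B_j=1,\qquad A_j=e^{\eta h_j},\qquad \frac{\pi}{1-\pi}=e^{-\eta(2+3\omega/2)}.$$
Winning sets have $h$-weight at least $2+2\omega$, and losing sets have $h$-weight at most $2+\omega$. Therefore
$$\frac{\pi}{1-\pi}\prod_j\Big(\frac{A_j}{B_j}\Big)^{x_j}\quad\text{is above 1 if }f(x)=1\text{, and below 1 if }f(x)=0.\tag{8}$$

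As $\eta\to0$, we have $g_j=\eta h_j/2+O(\eta^2)$ and $\kappa=O(\eta)$. Hence (7) equals
$$\tfrac14\eta^2(1-2\omega-5\omega^2)+O(\eta^3).$$
For a small fixed $\eta$, this is positive at $\omega=\frac15$ and negative at $\omega=\frac12$. It therefore vanishes at some intermediate $\omega$.

At that point $G$ has a strict minimum in $s$. Choose two nearby values of $s$, one on each side, that give the same $G$. We obtain distinct points with the same value of $R_0$. Both satisfy (8), and the Jacobian of $R_0$ is nonsingular at both.

*Step 4: Returning to $\epsilon>0$.* Apply the implicit function theorem at the second point. For every small $\epsilon>0$, each point near the first has a partner near the second with the same value of $R_\epsilon$. The corresponding panels are informative, so they are twins.

Their posterior odds of maliciousness converge locally uniformly to the expression in (8) as $\epsilon\to0$. The inequalities in (8) are strict, so $f$ is the unique Bayes rule of both panels when $\epsilon$ is small. ∎
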